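# Lower Bounds for Hyperplane Arrangements Separating Unions of Vertex Classes in $n$-Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a set $C$ of vertices of the $n$-cube, let $h(C)$ be the least number of binary hidden units with which a network with one hidden layer recognizes $C$. All weights are arbitrary real numbers. We show that a single union can increase $h$ by a power of $n$. There are explicit sets with $h(C),h(D)\le 2$ and $h(C\cup D)=\Omega(n/\log^2 n)$, and for these sets the bound is sharp up to the logarithmic factor. A lower bound of the same order holds for every fixed Boolean operation which is not a threshold function, applied to suitable linearly separable sets. Moreover, for $2\le l\le n$ there are explicit sets with $h(C),h(D)\le l$ and $h(C\cup D)=\Omega(l\,n^{1/4}/\log n)$. The method also gives the superlinear bound $\Omega(n^{5/4}/\log n)$ for the inner product modulo 2, for one hidden layer of binary or rectified linear units.

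**Keywords:** feedforward networks, depth-two threshold circuits, hypercube, unions, centered image separations, inner product modulo 2

## 1 Introduction

A natural way to design a neural network for a classification problem is to split the class into parts, solve each part, and combine the solutions. With an additional layer, the combination costs one unit. This paper asks what it costs if the network has to keep its single hidden layer.

We consider binary inputs and binary units. The hidden units are then given by affine hyperplanes in $\mathbb R^n$, and the output unit takes the sign of a weighted sum of their states. Following Wenzel, Ay and Pasemann [24], we write $h(C)$ for the least number of hyperplanes needed to separate a vertex set $C$ in this way.

The upper bound for arbitrary sets in [24] rests on a rule for unions. Arrangements for the parts may simply be concatenated, provided each is a *centered image separation*, which means that its weighted sum takes only two values. An example in the square shows that concatenation can fail without this assumption. This leaves open whether some other arrangement of comparable size always separates the union.

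Maass, Schnitger and Sontag [14] proved that no bounded number of hidden units computes the exclusive or of two majority functions. Hence $h(C\cup D)$ cannot be bounded in terms of $h(C)$ and $h(D)$ alone. We know of no earlier result in which the loss is a power of $n$. For two related measures, large losses under unions and intersections are known: for threshold degree by Sherstov [20], and for sign-rank by Bun, Mande and Thaler [5] and by Bun and Juvekar [4]. These results do not carry over to $h$, because small networks with unrestricted weights can have very large sign-rank [6].

Lower bounds for $h$ itself are scarce. The standard test case is the inner product modulo 2. It needs exponentially many hidden units if the output weights are polynomially bounded [10], [15], or if the hidden weights are [7]. For unrestricted weights, the best bounds known to us are linear in $n$ [9], [18]; see also [1]. Kane and Williams [13] obtained $\Omega(n^{3/2}/\log^3 n)$ for Andreev's function. Their argument needs the restrictions to small subcubes to form a very rich family, which is not the case for the inner product.

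In section 2 we fix the notation and collect some upper bounds. In section 3 we determine which Boolean operations on linearly separable sets are cheap: a threshold operation on $k$ sets costs at most $k$ hyperplanes, and every other fixed operation can cost $\Omega(n/\log^2 n)$. In particular, this many hyperplanes can be needed for the union of two sets with $h\le 2$. In section 4 we pass the linear bound by a different method. For $2\le l\le n$ we obtain sets with $h\le l$ whose union needs $\Omega(l\,n^{1/4}/\log n)$ hyperplanes, and we prove the bound $\Omega(n^{5/4}/\log n)$ for the inner product. The final section discusses the remaining gaps.

## 2 Problem Formulation and Elementary Upper Bounds

**Conventions:** We write $W_n=\{0,1\}^n$, which is affinely equivalent to the cube $\{1,-1\}^n$ used in [24]. The number of ones in $x\in W_n$ is $|x|$. The symbol $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise, and $\operatorname{sgn}t:=2[t>0]-1$. Logarithms have base 2, and $c_1,c_2,\dots$ are positive absolute constants.

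**Definition 2.1** A function $R:W_n\to\mathbb R$ *represents* $C\subseteq W_n$ if it is positive on $C$ and negative on $W_n\setminus C$. We denote by $h(C)$ the least $s$ such that $C$ is represented by some

$$R=\lambda_0+\sum_{g=1}^s\lambda_g\,[L_g>0] \tag{2.1}$$

with real numbers $\lambda_g$ and affine functions $L_g$. If $R$ is required to take values in $\{1,-1\}$, the least $s$ is denoted by $h^*(C)$. We call $C$ *linearly separable* if $h(C)\le1$.

A small shift of the constant terms ensures that no $L_g$ vanishes on $W_n$. Thus $h$ is the quantity studied in [24], and $h^*(C)$ is the least size of a centered image separation of $C$.

The bounds of section 4 hold for a larger class of hidden units.

**Definition 2.2** We denote by $\tilde h(C)$ the least $s$ such that $C$ is represented by some

$$R=B_0+\sum_{g=1}^s B_g\,[L_g>0] \tag{2.2}$$

with affine functions $B_g$ and $L_g$.

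Constant $B_g$ give binary units, and $B_g=\lambda_gL_g$ gives rectified linear units. The term $B_0$ allows direct connections from the inputs to the output.

**Definition 2.3** For $n,l\ge1$ put

$$u(n,l):=\max\{h(C\cup D): C,D\subseteq W_n,\ h(C)\le l,\ h(D)\le l\}.$$

**Remarks:**

(i) One has $\tilde h\le h\le h^*$. All three quantities are invariant under complementation, so intersections would give the same function $u$.

(ii) None of the three quantities increases when variables are fixed, and none changes when dummy variables are added. Hence $u(n,l)$ is nondecreasing in $n$.

For two sets, the union rule of [24, Proposition 3.4] needs only one of the separations to be centered.

**Lemma 2.4** *For $C,D\subseteq W_n$, both $h(C\cup D)$ and $h(C\cap D)$ are at most $h(C)+h^*(D)$.*

**Proof.** Let $R_C$ and $R_D$ be optimal representations, with $R_D$ taking values in $\{1,-1\}$. For large $M$, the function $R_C+M(R_D+1)$ represents the union and $R_C+M(R_D-1)$ represents the intersection. $\square$

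In particular $u(n,1)\le2$, so the first case of interest is $l=2$.

By a *section* we mean the set of zeros in $W_n$ of an affine function. The next lemma follows the ideas of [24, Proposition 3.8] and of Hansen and Podolskii [11].

**Lemma 2.5** *Let $A\subseteq W_n$ be a disjoint union of $r$ sections. Then $h^*(A)\le2r$, and every $E\subseteq W_n$ satisfies*

$$h(A\triangle E)\le(2r+1)\,h(E)+2r.$$

*If $E$ is linearly separable, then $h^*(A\triangle E)\le2r+1$.*

**Proof.** Let $\ell$ and $L$ be affine, and assume $L$ has no zero on $W_n$. For large $M$ we have on $W_n$

$$[\ell=0]\cdot\operatorname{sgn}L=[M\ell+L>0]-[M\ell-L>0]. \tag{2.3}$$

Let $\ell_1,\dots,\ell_r$ define the sections. Taking $L=1$ gives $h^*(A)\le 2r$.

Write a representation of $E$ as a linear combination of $1$ and $h(E)$ functions $\operatorname{sgn}L_g$. Its product with $1-2\sum_j[\ell_j=0]$ represents $A\triangle E$, and (2.3) gives the second bound. For the last assertion, start from the representation $\operatorname{sgn}L$ of $E$. $\square$

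**Example 2.6 (Comparisons)** Let $n=2km$ with $k\ge2$. Divide the variables into $k$ blocks $(x^b,y^b)\in W_m\times W_m$, and put

$$G_b:=\Big\{\,\sum_{j=1}^m2^jx^b_j\ge\sum_{j=1}^m2^jy^b_j\,\Big\}\subseteq W_n\qquad(1\le b\le k).$$

Each $G_b$ is linearly separable. Classifying the points of its complement by the highest digit $i$ in which $x^b$ and $y^b$ differ, we see that $W_n\setminus G_b$ is the disjoint union of the $m$ sections

$$\sum_{j\ge i}3^{j-i}(y^b_j-x^b_j)=1\qquad(1\le i\le m).$$

Lemma 2.5 therefore gives $h^*(G_1\triangle G_2)\le2m+1$.

**Example 2.7 (Truncated parity)** For $p\ge2$ put

$$A_p:=\big\{x\in W_p:\ |x|\text{ is odd and }\big||x|-p/2\big|\le\sqrt p+2\big\}.$$

This is a union of at most $\sqrt p+3$ layers of the cube, so $h^*(A_p)\le2\sqrt p+6$.

## 3 Boolean Operations on Linearly Separable Sets

Throughout this section, $n=2km$ and $G_1,\dots,G_k$ are as in Example 2.6, and

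$$d:=\lceil16\log n\rceil\le17\log n.$$

Given a small arrangement, we shall find an affine copy of $W_k$ in $W_n$ on which the sets $G_b$ become the coordinates, while each hidden unit depends on at most one coordinate. The weights may have widely different sizes, so we first attach a scale to each initial segment of a weight vector.

**Definition 3.1** For $w\in\mathbb R^m$ and $J\subseteq\{1,\dots,m\}$ put

$$\operatorname{sep}(w,J):=\min\Big\{\Big|\sum_{j\in J}v_jw_j\Big|:\ v\in\{0,1,-1\}^J,\ v\ne0\Big\},$$

with $\operatorname{sep}(w,\emptyset):=\infty$. For $i\ge d$ let $\rho(w,i)$ be the maximum of $\operatorname{sep}(w,J)$ over all $J\subseteq\{1,\dots,i\}$ with $|J|=d$. For $i<d$ put $\rho(w,i):=0$.

The number $\rho(w,i)$ is nondecreasing in $i$. The subset sums of $(w_j)_{j\in J}$ have mutual distances at least $\operatorname{sep}(w,J)$, so below the scale $\rho(w,i)$ a random subset sum is well spread out. Above this scale, $w$ is controlled by few integer forms. This is shown by the argument with maximal dissociated sets from inverse Littlewood–Offord theory [22].

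**Lemma 3.2** *Assume $\rho(w,i)\le\tau$. Then there is a matrix $M$ with fewer than $d$ rows, with $i$ columns and with entries in $\{0,1,-1\}$, such that every $v\in\{0,1,-1\}^i$ with $Mv=0$ satisfies*

$$\Big|\sum_{j\le i}v_jw_j\Big|\le m\tau.$$

**Proof.** Let $J\subseteq\{1,\dots,i\}$ be maximal under inclusion with $\operatorname{sep}(w,J)>\tau$. This property passes to subsets, so $|J|<d$.

For $j\le i$ outside $J$, some nontrivial combination on $J\cup\{j\}$ with coefficients in $\{0,1,-1\}$ has modulus at most $\tau$, and it must involve $j$. Hence

$$w_j=\sum_{a\in J}M_{aj}w_a+r_j,\qquad M_{aj}\in\{0,1,-1\},\quad|r_j|\le\tau.$$

For $j\in J$ such an equation holds trivially. Multiply by $v_j$ and sum over $j$. $\square$

**Lemma 3.3** *Let $M$ be a matrix with $r$ rows and entries in $\{0,1,-1\}$, whose columns are indexed by $T\subseteq\{1,\dots,m\}$. Call $i\in T$ free if there is $v\in\{0,1,-1\}^T$ with $Mv=0$, $v_i=1$ and $v_j=0$ for all $j>i$. Then at most $r\log(m+1)$ indices in $T$ are not free.*

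**Proof.** Let $Z$ be the set of indices which are not free. Distinct subsets of $Z$ have distinct column sums. Otherwise the difference of their indicator vectors, or its negative, would show that some element of $Z$ is free. Each coordinate of these sums takes at most $m+1$ values. Thus $2^{|Z|}\le(m+1)^r$. $\square$

**Proposition 3.4** *Let $L_1,\dots,L_s$ be arbitrary affine functions on $\mathbb R^n$, where*

$$s<\frac{n}{136\,k^2\log^2n}=\frac{m}{68\,k\log^2n}. \tag{3.1}$$

*Then there is an affine map $\iota:W_k\to W_n$ with the following properties:*

*(i) For all $\varepsilon\in W_k$ and all $b$, one has $\iota(\varepsilon)\in G_b$ if and only if $\varepsilon_b=1$.*

*(ii) For every $g$, the function $\varepsilon\mapsto[L_g(\iota(\varepsilon))>0]$ depends on at most one coordinate of $\varepsilon$.*

**Proof.** Let $w^{g,b}\in\mathbb R^m$ be the vector of coefficients of $x^b$ in $L_g$.

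*Step 1: Reserving digits.* For each $g$, each $b$ and each $i$ with $d\le i\le m$, fix a set $J(g,b,i)$ at which the maximum defining $\rho(w^{g,b},i)$ is attained. There are at most $skm\le n^2/8$ such sets.

Let $N\subseteq\{1,\dots,m\}$ be uniformly random. By Hoeffding's inequality, $N$ meets a given $d$-element set in fewer than $d/4$ elements with probability at most $e^{-d/8}\le n^{-2}$. By Markov's inequality, $|N|>3m/4$ has probability at most $2/3$. Since $1/8+2/3<1$, we can fix $N$ such that

$$|N\cap J(g,b,i)|\ge d/4\quad\text{for all }g,b,i, \tag{3.2}$$

and such that $T:=\{1,\dots,m\}\setminus N$ has at least $m/4$ elements.

*Step 2: Choosing a leading digit in each block.* For $(i_1,\dots,i_k)\in T^k$ put

$$\rho_{g,b}:=\rho(w^{g,b},i_b),\qquad\tau_{g,b}:=\max_{b'\ne b}\rho_{g,b'}.$$

Say that $g$ is *weak in block $b$* if $\rho_{g,b}\le\tau_{g,b}$. Call the block $b$ *good* if there is a vector $v^b\in\{0,1,-1\}^m$, supported in $T\cap\{1,\dots,i_b\}$ and with $v^b_{i_b}=1$, such that

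$$|\langle w^{g,b},v^b\rangle|\le m\,\tau_{g,b}\quad\text{for every }g\text{ which is weak in block }b. \tag{3.3}$$

We claim that for some choice of $(i_1,\dots,i_k)$ all blocks are good.

Fix $b$ and all $i_{b'}$ with $b'\neq b$. This fixes the numbers $\tau_{g,b}$. Let $j_g$ be the largest $j\le m$ with $\rho(w^{g,b},j)\le\tau_{g,b}$. By monotonicity, $g$ is weak in block $b$ exactly if $i_b\le j_g$.

Apply Lemma 3.2 to $w^{g,b}$, $j_g$ and $\tau_{g,b}$, and extend the resulting matrix to $m$ columns by zeros. Stack these $s$ matrices and keep the columns in $T$. The matrix so obtained has at most $sd$ rows and does not depend on $i_b$. If $i_b$ is free for this matrix, then block $b$ is good.

By Lemma 3.3 and (3.1), for uniformly random $i_b\in T$ the block $b$ fails to be good with probability at most

$$\frac{sd\log(m+1)}{m/4}\le\frac{68\,s\log^2n}{m}<\frac1k.$$

Choosing $i_1,\dots,i_k$ independently and summing over $b$ proves the claim. Fix such a tuple together with vectors $v^1,\dots,v^k$.

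*Step 3: The map $\iota$.* Let $\xi^b_j$ be independent uniform random bits. In block $b$ of $\iota(\varepsilon)$, let $y^b$ be the unit vector with its one at position $i_b$, and put

$$x^b_j:=\begin{cases}\varepsilon_b&\text{if }v^b_j=1,\\ 1-\varepsilon_b&\text{if }v^b_j=-1,\\ \xi^b_j&\text{if }j\in N\text{ and }j<i_b,\\ 0&\text{otherwise.}\end{cases}$$

The digits of $x^b$ above $i_b$ vanish, and $x^b_{i_b}=\varepsilon_b$. Hence (i) holds for every value of $\xi$. Moreover,

$$L_g(\iota(\varepsilon))=\alpha_g(\xi)+\sum_{b=1}^k\varepsilon_b\,\delta_{g,b},\qquad\delta_{g,b}:=\langle w^{g,b},v^b\rangle,$$

where $\alpha_g$ is affine and has the coefficient $w^{g,b}_j$ at each bit $\xi^b_j$ that is used.

*Step 4: Choosing $\xi$.* Fix $g$, and let $\rho_g:=\max_b\rho_{g,b}$ be attained at $b=a$. In each block $b\ne a$ the index $g$ is weak, and $\tau_{g,b}=\rho_g$. So (3.3) gives

$$\sum_{b\ne a}|\delta_{g,b}|\le km\rho_g.$$

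If $\rho_g=0$, then (ii) holds for $g$. If $\rho_g>0$, then (ii) holds for $g$ as soon as

$$|\alpha_g(\xi)|>km\rho_g\quad\text{and}\quad|\alpha_g(\xi)+\delta_{g,a}|>km\rho_g. \tag{3.4}$$

Since $i_a\notin N$, all bits $\xi^a_j$ with $j\in N\cap J(g,a,i_a)$ are used in $\iota$. Condition on the remaining bits. By (3.2), $\alpha_g(\xi)$ then takes at least $2^{d/4}\ge n^4$ equally likely values, with mutual distances at least $\rho_g$. An interval of length $2km\rho_g=n\rho_g$ contains at most $n+1$ of them.

Thus (3.4) fails with probability at most $2(n+1)/n^4$. As $s<n$, some $\xi$ satisfies (3.4) for all $g$ with $\rho_g>0$. $\square$

For $F\subseteq W_k$ and $C_1,\dots,C_k\subseteq W_n$, let $F(C_1,\dots,C_k)$ be the set of all $v\in W_n$ with $([v\in C_1],\dots,[v\in C_k])\in F$. We arrive at the following dichotomy.

**Theorem 3.5** *Let $k\ge2$, $n=2km$ and $F\subseteq W_k$.*

*(i) If $F$ is linearly separable, then $h(F(C_1,\dots,C_k))\le k$ for all linearly separable sets $C_1,\dots,C_k\subseteq W_n$.*

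*(ii) If $F$ is not linearly separable, then*

$$h(F(G_1,\dots,G_k))\ge\frac{n}{136\,k^2\log^2n}.$$

*(iii) The same lower bound holds for $h^*(F(G_1,\dots,G_k))$ whenever membership in $F$ depends on at least two coordinates.*

**Proof.** For (i), use the sets $C_b$ as hidden units and $F$ as the output unit.

Now suppose that $F(G_1,\dots,G_k)$ is represented by a function $R$ as in (2.1), with $s$ satisfying (3.1). Take $\iota$ from Proposition 3.4. Then $R\circ\iota$ represents $F$. It is also affine, because a function of a single binary variable is affine. So $F$ is linearly separable, which proves (ii).

An affine function with two nonzero linear coefficients takes at least three values on $W_k$. If $R$ takes only two values, $R\circ\iota$ therefore depends on at most one coordinate. This proves (iii). $\square$

Together with Example 2.6, the case $k=2$ gives our first result on unions.

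**Corollary 3.6** *Let $n=4m$, $C:=G_1\setminus G_2$ and $D:=G_2\setminus G_1$. Then $h(C),h(D)\le2$, whereas*

$$\frac{n}{544\log^2n}\le h(C\cup D)\le\frac n2+1.$$

*Moreover, $h^*(C)\ge n/(544\log^2n)$.* $\square$

## 4 A Superlinear Lower Bound

The method of section 3 spends digits on every hidden unit, so it cannot handle more than $n$ units. We now use the linearity of the output unit in another way. In an alternating sum over a square of the cube, most hidden units cancel. If the class contains a parity problem as a summand, the few remaining units still determine the other summand. We shall show that this is impossible when the other summand is sufficiently complex.

**Definition 4.1** A *square* is a two-dimensional face of $W_p$, $p\ge2$. It *alternates* for $A\subseteq W_p$ if its vertices can be numbered cyclically as $x^0,x^1,x^2,x^3$ with $x^0,x^2\in A$ and $x^1,x^3\notin A$. The set $A$ is *alternating* if at least half of all squares alternate for it.

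The set of all vertices with odd $|x|$ is alternating. So is the set $A_p$ of Example 2.7. Indeed, a random vertex $x$ of a random square is uniform in $W_p$, so by Chebyshev's inequality $\big||x|-p/2\big|\le\sqrt p$ with probability at least $3/4$. In that case the square alternates.

The following estimate goes back to O'Neil [16].

**Lemma 4.2** *For an affine function $L$, the function $[L>0]$ is nonconstant on at most a fraction $2/\sqrt p$ of the squares of $W_p$.*

**Proof.** The function $f=\operatorname{sgn}L$ is monotone, increasing or decreasing, in each variable. Hence the fraction of edges in direction $j$ on which it changes equals $|\mathbb E\,f(x)(-1)^{x_j}|$. The squares of these $p$ numbers sum to at most $1$ by Bessel's inequality. So $f$ changes on at most a fraction $1/\sqrt p$ of all edges. If $f$ is nonconstant on a square, it changes on at least two of its four edges. $\square$

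We measure the complexity of the second summand by a standard norm from communication complexity.

**Definition 4.3** For $\phi:W_q\times W_q\to\mathbb R$ let $\|\phi\|$ be the infimum of $\sum_i|\mu_i|$ over all finite decompositions

$$\phi(y,z)=\sum_i\mu_i\,\alpha_i(y)\,\beta_i(z),\qquad\alpha_i,\beta_i:W_q\to[-1,1].$$

This is a norm, and pointwise products satisfy $\|\phi\phi'\|\le\|\phi\|\,\|\phi'\|$. A single binary unit has small norm, whatever its weights are (compare [15]).

**Lemma 4.4** *Every affine function $L(y,z)$ satisfies $\|\,[L>0]\,\|\le q+1$.*

**Proof.** Write $L=U(y)+V(z)$. Number the points $y$ by $r(y)\in\{0,\dots,2^q-1\}$ in order of nonincreasing $U$. Then $[L>0]=[r(y)<t(z)]$ with integers $0\le t(z)\le2^q$.

Split this according to the highest of the $q+1$ binary digits in which $r(y)$ and $t(z)$ differ. Each term is the product of a bit depending on $y$, a bit depending on $z$, and a function $[a(y)=b(z)]$ with bit strings $a(y)$ and $b(z)$. The last factor is the average of $(-1)^{\langle\omega,a(y)\rangle}(-1)^{\langle\omega,b(z)\rangle}$ over all bit strings $\omega$. Hence each term has norm at most $1$. $\square$

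We also need polynomials of low degree which identify a sparse vector and stay bounded on all other vectors. Their existence is a known consequence of quantum search.

**Proposition 4.5** *There is a constant $c_1\ge1$ such that for all integers $1\le K\le s$ there are real polynomials $P_S$ of degree at most $c_1\sqrt{sK}$, indexed by the sets $S\subseteq\{1,\dots,s\}$ with $|S|\le K$, which satisfy:*

*(i) $P_S\ge0$ and $\sum_SP_S=1$ on $W_s$.*

*(ii) $P_S(e)=1$ if $S$ is the support of $e\in W_s$.*

**Proof.** By de Graaf and de Wolf [8] (see also [25]), there is a quantum algorithm which makes $O(\sqrt{sK})$ queries to $e\in W_s$, always returns at most $K$ positions, and returns the support of $e$ with certainty if $|e|\le K$. For $j=K,\dots,1$ it runs the exact form of Grover's search for $j$ remaining ones, at the cost of $O(\sqrt{s/j})$ queries, and it removes each one that it finds.

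Let $P_S(e)$ be the probability of the output $S$. By Beals et al. [2], this is a polynomial in $e$ whose degree is at most twice the number of queries. $\square$

For $A\subseteq W_p$ and $E\subseteq W_q\times W_q$ we write

$$A\oplus E:=\{(x,y,z):\text{ exactly one of }x\in A,\ (y,z)\in E\text{ holds}\},$$

and we put $\chi_E(y,z):=1-2[(y,z)\in E]$.

The next proposition is the main step. Networks with few active units were studied by Uchizawa and Takimoto [23]. The composition of quantum search, or of approximating polynomials, with functions of low communication cost appears in [3] and [12]. Here no bound on the activity is assumed: the alternating sum produces one for every network.

**Proposition 4.6** *Let $A\subseteq W_p$ be alternating, let $E\subseteq W_q\times W_q$, and put $s:=\tilde h(A\oplus E)$. Then $s\ge\sqrt p/4$, and there is a function $\phi$ with $|\phi-\chi_E|\le1/5$ everywhere and*

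$$\log\|\phi\|\le c_2\,s\,p^{-1/4}\log(s+q). \tag{4.1}$$

**Proof.** Let $R$ as in (2.2) represent $A\oplus E$.

*Step 1: Alternating sums.* For an alternating square $\sigma=(x^0,x^1,x^2,x^3)$ put

$$R_\sigma(y,z):=\sum_{a=0}^3(-1)^aR(x^a,y,z).$$

All four terms are positive if $(y,z)\notin E$, and all four are negative if $(y,z)\in E$. Hence $R_\sigma$ has no zero, and

$$\operatorname{sgn}R_\sigma=\chi_E. \tag{4.2}$$

For fixed $g$, the four functions $L_g(x^a,\cdot,\cdot)$ differ by constants. So the four functions $[L_g(x^a,\cdot,\cdot)>0]$ can be ordered as $t_1\ge t_2\ge t_3\ge t_4$. Put

$$e_{g,r}:=t_r-t_{r+1}\quad(r=1,2,3),\qquad e_g:=t_1-t_4=e_{g,1}+e_{g,2}+e_{g,3}.$$

These functions of $(y,z)$ depend on $\sigma$ and take values in $\{0,1\}$. We say that $g$ *cuts* $\sigma$ at $(y,z)$ if $e_g(y,z)=1$.

The alternating sum of an affine function over a square vanishes. Thus $B_0$ does not contribute to $R_\sigma$, and neither does a unit which does not cut $\sigma$. Where $e_{g,r}=1$, the states of unit $g$ at the four vertices are determined, so its contribution equals a fixed affine function $B_{g,r}(y,z)$. Consequently

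$$R_\sigma=\sum_{g=1}^s\sum_{r=1}^3e_{g,r}\,B_{g,r}. \tag{4.3}$$

*Step 2: Few units cut a typical square.* Fix $(y,z)$, and let $\sigma$ be uniform among the alternating squares. By Lemma 4.2 and Definition 4.1, the expected number of units cutting $\sigma$ is at most $4s/\sqrt p$. Since $R_\sigma(y,z)\ne0$, at least one unit always cuts. Hence $s\ge\sqrt p/4$.

Put $K:=\min\{s,\lfloor40s/\sqrt p\rfloor\}\ge1$. Markov's inequality gives

$$\Pr_\sigma\Big(\sum_ge_g(y,z)>K\Big)\le\frac1{10}\qquad\text{for every }(y,z). \tag{4.4}$$

*Step 3: The approximation.* For fixed $\sigma$ and $|S|\le K$ define

$$Q_S:=\sum_{r\in\{1,2,3\}^S}\Big(\prod_{g\in S}e_{g,r_g}\Big)\operatorname{sgn}\Big(\sum_{g\in S}B_{g,r_g}\Big).$$

At each point at most one of the products is nonzero, so $|Q_S|\le1$. Where $S$ is exactly the set of cutting units, (4.2) and (4.3) give $Q_S=\chi_E$. With the polynomials of Proposition 4.5, put

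$$\phi_\sigma:=\sum_{|S|\le K}P_S(e_1,\dots,e_s)\,Q_S.$$

Then $|\phi_\sigma|\le1$ everywhere, and $\phi_\sigma=\chi_E$ wherever at most $K$ units cut $\sigma$. Let $\phi$ be the average of $\phi_\sigma$ over the alternating squares. By (4.4) we have $|\phi-\chi_E|\le1/5$.

*Step 4: The norm.* Put $\Lambda:=4q+5$ and $\Delta:=\lfloor c_1\sqrt{sK}\rfloor\ge K$. By Lemma 4.4, the functions $e_{g,r}$, the functions $1-2e_g$, and the sign of any affine function all have norm at most $\Lambda$. Hence

$$\|Q_S\|\le(3\Lambda)^K\Lambda.$$

Expand $P_S$ on $W_s$ in products of distinct factors $1-2e_g$. There are at most $(s+1)^\Delta$ terms, each with at most $\Delta$ factors. The coefficients are Fourier coefficients of a function bounded by $1$, so they have modulus at most $1$. Therefore

$$\|P_S(e_1,\dots,e_s)\|\le((s+1)\Lambda)^\Delta.$$

There are at most $(s+1)^K$ sets $S$. Altogether $\|\phi_\sigma\|\le(3(s+1)\Lambda)^{3\Delta}$, and the average $\phi$ satisfies the same bound. Since $\Delta\le\sqrt{40}\,c_1\,s\,p^{-1/4}$, we obtain (4.1). $\square$

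It remains to find sets $E$ which admit no approximation of small norm. Let $q=2m$, denote the two groups of variables by $(y,y')$ and $(z,z')$ with $y,y',z,z'\in W_m$, and put

$$\gamma_j:=(-1)^{y_jz_j+y'_j+z'_j}\qquad(1\le j\le m).$$

For $\psi:\{1,-1\}^m\to\{1,-1\}$ let $E_\psi$ be the set with $\chi_{E_\psi}=\psi(\gamma_1,\dots,\gamma_m)$.

We write $\deg_{1/3}\psi$ for the least degree of a real polynomial which is within $1/3$ of $\psi$ on $\{1,-1\}^m$. For the product of all variables this degree is $m$, because the product is orthogonal to all polynomials of lower degree. For the majority function with $m$ odd, it is at least $c_3m$ by a theorem of Paturi [17].

The following lemma is an instance of the method of Sherstov [19] and of Shi and Zhu [21]. We include its short proof.

**Lemma 4.7** *If $|\phi-\chi_{E_\psi}|\le1/5$ everywhere, then $\log\|\phi\|\ge\frac12\deg_{1/3}\psi-3$.*

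**Proof.** For uniform inputs, $\gamma=(\gamma_1,\dots,\gamma_m)$ is uniform on $\{1,-1\}^m$. The function $\Psi(t):=\mathbb E(\phi\mid\gamma=t)$ satisfies $|\Psi-\psi|\le1/5$. Its Fourier coefficients are

$$\hat\Psi(S)=\mathbb E\Big(\phi\prod_{j\in S}\gamma_j\Big).$$

Consider a single product $\alpha(y,y')\beta(z,z')$ with $|\alpha|,|\beta|\le1$. Put

$$\alpha_S(y):=\mathbb E_{y'}\,\alpha(y,y')(-1)^{\sum_{j\in S}y'_j},$$

and define $\beta_S(z)$ in the same way. The contribution of this product to $\hat\Psi(S)$ has modulus

$$\Big|\mathbb E_{y,z}\,\alpha_S(y)\beta_S(z)(-1)^{\sum_{j\in S}y_jz_j}\Big|\le2^{-|S|/2}\,(\mathbb E\,\alpha_S^2)^{1/2}(\mathbb E\,\beta_S^2)^{1/2}.$$

To see this, average over the variables outside $S$ and use the orthogonality of the Hadamard matrix of order $2^{|S|}$. By Parseval's identity, $\sum_S\mathbb E\,\alpha_S^2\le1$ and $\sum_S\mathbb E\,\beta_S^2\le1$.

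With $\kappa:=\deg_{1/3}\psi$, the Cauchy–Schwarz inequality and linearity in $\phi$ now give

$$\sum_{|S|\ge\kappa}|\hat\Psi(S)|\le2^{-\kappa/2}\|\phi\|.$$

The part of $\Psi$ of degree less than $\kappa$ is not within $1/3$ of $\psi$. Hence $1/5+2^{-\kappa/2}\|\phi\|>1/3$, and the assertion follows. $\square$

We can now state the main result of this section.

**Theorem 4.8** *Let $A\subseteq W_p$ be alternating, let $\psi:\{1,-1\}^m\to\{1,-1\}$, and put $n:=p+4m$. Then*

$$h(A\oplus E_\psi)\ge\tilde h(A\oplus E_\psi)\ge c_4\,\frac{p^{1/4}\deg_{1/3}\psi}{\log n}.$$

**Proof.** Put $s:=\tilde h(A\oplus E_\psi)$. We may assume $s\le n^2$, so that $\log(s+2m)\le3\log n$. Proposition 4.6 and Lemma 4.7 give

$$\tfrac12\deg_{1/3}\psi\le3+3c_2\,s\,p^{-1/4}\log n.$$

Since $s\,p^{-1/4}\ge1/4$, the summand $3$ can be absorbed into the second term. $\square$

Our first application concerns the inner product modulo 2. For even $n$ put

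$$I_n:=\{v\in W_n:\ v_1v_2+v_3v_4+\dots+v_{n-1}v_n\text{ is odd}\}.$$

**Theorem 4.9** *For all even $n\ge16$ one has*

$$h(I_n)\ge\tilde h(I_n)\ge c_5\,\frac{n^{5/4}}{\log n}.$$

*In particular, this many units are needed in one hidden layer of binary or rectified linear units with arbitrary real weights, even with direct connections to the output.*

**Proof.** Put $m:=\lfloor n/8\rfloor$. Keep $m$ of the $n/2$ pairs of variables. In $3m$ further pairs set one variable to $1$, and set all remaining pairs to zero. The quadratic form becomes

$$\sum_{j=1}^mx_j+\sum_{j=1}^m(y_jz_j+y'_j+z'_j).$$

So $I_n$ restricts to $A\oplus E_\psi$, where $A$ is the set of odd vertices of $W_m$ and $\psi$ is the product of $m$ variables. Apply Theorem 4.8. $\square$

Finally we return to unions and combine both methods.

**Theorem 4.10** *For all $n$ and $l$ with $2\le l\le n$ one has*

$$u(n,l)\ge c_6\cdot\max\Big\{\frac{n}{\log^2n},\ \frac{l\,n^{1/4}}{\log n}\Big\}. \tag{4.5}$$

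**Proof.** Since $u(n,l)\ge1$, we may assume that $n$ is large. The first bound follows from Corollary 3.6 by adding dummy variables. For $l<n^{2/3}$ it implies the second one.

Let $l\ge n^{2/3}$. Put $p:=\lfloor n/2\rfloor$, and let $m$ be the largest odd integer with $m\le l/16$. Then $p+4m\le n$ and $m\ge l/32$. Let $\psi$ be the majority function, so that

$$E:=E_\psi=\{\gamma_1+\dots+\gamma_m<0\}.$$

Each $\gamma_j$ is a function of the integer $t_j:=3(y_j+z_j)+y'_j+z'_j\in\{0,\dots,8\}$. It is therefore a linear combination of $1$ and the eight functions $[t_j>i+\frac12]$, $0\le i\le7$. This shows $h(E)\le8m$. Put

$$C:=\{x\in A_p\}\cap\{\gamma_1+\dots+\gamma_m>0\},\qquad D:=\{x\notin A_p\}\cap\{\gamma_1+\dots+\gamma_m<0\}.$$

By Lemma 2.4 and Example 2.7,

$$h(C),\,h(D)\le8m+2\sqrt p+6\le l.$$

On the other hand, $C\cup D=A_p\oplus E$ and $A_p$ is alternating. Theorem 4.8 together with $\deg_{1/3}\psi\ge c_3m$ gives the second bound in (4.5). $\square$

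## 5 Conclusions

The restriction to centered image separations in the union rule of [24] cannot be removed by a better choice of hyperplanes. By Theorem 4.10, for every $l$ between $2$ and $n$ a single union can multiply the number of hidden units by $\Omega(n^{1/4}/\log n)$, and for $l=2$ the factor is nearly $n$. Nor can a given separation be made centered at small cost: Corollary 3.6 exhibits a set with $h\le2$ and $h^*=\Omega(n/\log^2n)$.

These bounds also measure the value of a second hidden layer. The set $G_1\triangle G_2$ is recognized by a network with two hidden layers of two binary units each. With one hidden layer of binary units it needs $n^{1-o(1)}$ of them.

We have not determined the order of $u(n,l)$. For fixed $l$ it is bounded by a polynomial in $n$. This follows from Lemma 2.5 and [11], since every linearly separable set is a disjoint union of polynomially many sections, and intersections of sections are sections. For the sets $A_p\oplus E$ in the proof of Theorem 4.10, Lemma 2.5 gives the upper bound $O(l\sqrt n)$, so their true loss lies between $n^{1/4}/\log n$ and $n^{1/2}$, up to constants.

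It remains open whether $u(n,l)$ is bounded by a polynomial in $n$ and $l$ together. For polynomially bounded $l$, a negative answer would separate networks with one and two hidden layers superpolynomially. A more immediate question is whether the exponent $5/4$ for the inner product can be raised to the exponent $3/2$ known for Andreev's function [13]. In Proposition 4.6 only $K=O(s/\sqrt p)$ units cut a typical square, but locating them costs degree $\sqrt{sK}$. An approximation whose norm has logarithm close to $K$ would give this improvement.
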